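# Constant-Stepsize Stability of Regularized Emphatic TD: A Short Proof by a Two-Case Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2026) prove that regularized emphatic temporal-difference learning (RETD) contracts in $p$th moment at small constant stepsizes. The difficult part of their proof is a quoted random-product theorem of Durmus et al. (2021). We give a direct proof. The matrix product is weighted by a small power of the Lyapunov function of the driving chain. The weighted product then decreases in expectation over one step outside a small set, and over one fixed block inside it. The only result about general Markov chains that we quote is the textbook geometric ergodic theorem. All conclusions follow under the original assumptions, with twice the decay rate and an explicit stepsize threshold $\alpha_*/p$. This threshold is at least the original one, subject to three stated lower bounds on the constants of Durmus et al. The same block inequality also proves the diminishing-stepsize theorem.

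**Keywords:** emphatic temporal-difference learning, constant stepsize, random matrix products, state-dependent drift

## 1 Introduction

A temporal-difference method run at a fixed stepsize poses two problems: whether its average update contracts, and whether the product of its sampled updates does. Emphatic weighting solves the first for off-policy prediction (Sutton et al., 2016). Chen et al. (2026) show by example that it does not solve the second, and they introduce RETD. Their main theorem gives moment contraction, a negative top Lyapunov exponent, and a unique stationary solution for RETD at small constant stepsizes.

Their proof checks the hypotheses of Theorem 1 of Durmus et al. (2021), which contains the difficulty. That theorem cuts time into equal blocks, so it must control blocks that begin arbitrarily far out in the state space. Doing so takes a Rosenthal inequality for Markov chains with fine dependence on the starting point, a conditional product inequality, and two exponential supermartingale estimates.

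We start a block only from the small set of the drift condition. Outside that set, the drift of the Lyapunov function $V$ pays for each matrix factor separately. Inside it, a first-order expansion and a variance bound show that one block contracts. Both cases use the weight $V^\eta$, with $\eta$ proportional to the stepsize, and an induction joins them.

There are three results. *(1)* Theorem 5 proves the constant-stepsize theorem without any of the tools listed above. *(2)* Theorem 3 proves the diminishing-stepsize theorem without the ODE method. *(3)* Proposition 6 compares our threshold with the sufficient constant that Chen et al. import. This numerical comparison is conditional in the sense explained in Section 3.4, and neither theorem depends on it.

Section 2 sets up the recursion, Section 3 contains the stability proofs, and Section 4 credits earlier work.

## 2 Preliminaries and the RETD Recursion

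We use the model and assumptions of Chen et al. (2026).

### 2.1 The Sampled System

Consider a Markov decision process with target policy $\pi$, behavior policy $\mu$, and discount $\gamma\in[0,1)$. Let $P_\pi$ and $r_\pi$ be the target transition matrix and expected reward, and let the feature matrix $\Phi$ have rows $\phi(s)^\top$. Put

$$\rho_t=\frac{\pi(A_t\mid S_t)}{\mu(A_t\mid S_t)},\qquad F_{t+1}=1+\gamma\rho_tF_t,\qquad X_t=F_t\rho_t,$$

and write $x_t=\phi(S_t)$ and $\psi_t=x_t-\gamma x_{t+1}$. The *driver* is the Markov chain $Y_{t+1}=(S_t,A_t,S_{t+1},F_t,R_{t+1})$, with kernel $P$. RETD updates $z_t=(\theta_t,\omega_t)\in\mathbb R^d$ by

$$z_{t+1}=z_t+\alpha_t\{g(Y_{t+1})-G_c(Y_{t+1})z_t\},$$

where

$$G_c(Y_{t+1})=\begin{bmatrix}X_tx_t\psi_t^\top&x_t\\ X_t\psi_t^\top&1+c\end{bmatrix},\qquad g(Y_{t+1})=X_tR_{t+1}\begin{bmatrix}x_t\\1\end{bmatrix}.$$

### 2.2 The Mean System and Its Geometry

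Let $d_\mu$ be the stationary law of the behavior chain. Define

$$f=(I-\gamma P_\pi^\top)^{-1}d_\mu,\qquad A=\Phi^\top\operatorname{diag}(f)(I-\gamma P_\pi)\Phi,\qquad q=\Phi^\top d_\mu,$$

$$H=\frac{A+A^\top}2,\qquad \bar G_c=\begin{bmatrix}A&q\\q^\top&1+c\end{bmatrix},\qquad \bar g=\begin{bmatrix}\Phi^\top\operatorname{diag}(f)r_\pi\\ f^\top r_\pi\end{bmatrix}.$$

**Assumption 1 (Model).** There are finitely many states and actions, $\mu$ covers $\pi$, and $\mu$ induces an irreducible aperiodic chain. The reward is a function of $(S_t,A_t,S_{t+1})$, $\Phi$ has full column rank, and $H\succ0$.

**Assumption 2 (Regularization).** $c>\max\{0,\;q^\top H^{-1}q-1\}$.

For $z=(\theta,\omega)\ne0$,

$$z^\top\bar G_cz=(\theta+H^{-1}q\omega)^\top H(\theta+H^{-1}q\omega)+(1+c-q^\top H^{-1}q)\omega^2>0.$$

Hence $-\bar G_c$ is Hurwitz, and $\bar G_c^\top Q+Q\bar G_c=I$ has a unique solution $Q\succ0$. Let $\kappa$ be its condition number and put $a=(2\|Q\|_2)^{-1}$.

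Write $|z|=(z^\top Qz)^{1/2}$, and use $|\cdot|$ also for the induced matrix norm. It differs from $\|\cdot\|_2$ on matrices by a factor of at most $\sqrt\kappa$. Put $m(\Gamma)=\min_{|z|=1}z^\top Q\Gamma z$. The definition and the identity $z^\top Q\bar G_cz=\|z\|_2^2/2$ give

$$|m(\Gamma)-m(\Gamma')|\le|\Gamma-\Gamma'|,\qquad m(\bar G_c)\ge a.\tag{1}$$

Let $z_c^*=\bar G_c^{-1}\bar g$ and $\xi_t=g(Y_t)-G_c(Y_t)z_c^*$. The error $e_t=z_t-z_c^*$ satisfies

$$e_t=\{I-\alpha_{t-1}G_c(Y_t)\}e_{t-1}+\alpha_{t-1}\xi_t.\tag{2}$$

**Lemma 1 (Averages of the driver).** *Under Assumption 1, the driver has a unique invariant law $\zeta$, and $\zeta(G_c)=\bar G_c$, $\zeta(g)=\bar g$, and $\ell:=\zeta(|G_c|)<\infty$. From any initial state and trace, the time averages of $G_c(Y_t)$, $g(Y_t)$, and $|G_c(Y_t)|$ converge almost surely to these values.*

*Proof.* On the two-sided stationary behavior chain, put

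$$F_t^\circ=\sum_{j\ge0}\gamma^j\rho_{t-1}\cdots\rho_{t-j}.$$

Importance weighting gives $\mathbb E[F_t^\circ\mathbf 1\{S_t=s\}]=\sum_j\gamma^j(d_\mu^\top P_\pi^j)(s)=f(s)$. Thus $F^\circ$ is an integrable solution of the trace recursion. It defines a stationary ergodic driver, whose law we call $\zeta$. Conditioning on $(S_t,F_t^\circ)$ and using $f^\top(I-\gamma P_\pi)\Phi=q^\top$ gives the stated means.

Any other trace satisfies $F_t-F_t^\circ=\gamma^t\rho_{t-1}\cdots\rho_0(F_0-F_0^\circ)$. This tends to zero almost surely, because the prefactors have summable expectations $\gamma^t$. In particular, $\zeta$ is the only invariant law. The three functions are Lipschitz in the trace, so Birkhoff's theorem transfers from $F^\circ$ to $F$. Since $d_\mu>0$, we may condition on any initial state. ∎

## 3 Stochastic Stability from One Block Inequality

We first prove a deterministic inequality and then apply it to the two stepsize regimes. The two applications are independent of each other.

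### 3.1 The Block Inequality

**Lemma 2 (A product is controlled by its sum).** *For matrices $\Gamma_1,\dots,\Gamma_n$, let $\Sigma=\sum_k\Gamma_k$ and $T=\sum_k|\Gamma_k|$. Then*

$$|(I-\Gamma_n)\cdots(I-\Gamma_1)|\le\exp\{-m(\Sigma)+2\min(T,T^2)\}.$$

*Proof.* If $T\ge1$, the left side is at most $e^T$, and $m(\Sigma)\le T$. If $T\le1$, expand the product. The terms of degree at least two have total norm at most $e^T-1-T\le T^2$, while

$$|I-\Sigma|\le\{1-2m(\Sigma)+T^2\}^{1/2}\le1-m(\Sigma)+T^2/2.$$

Add these bounds and use $1+u\le e^u$. ∎

### 3.2 Diminishing Stepsizes

**Theorem 3 (Diminishing-stepsize RETD).** *Let Assumptions 1 and 2 hold, and let $\alpha_t=B_1/(t+B_2)$ with $B_1,B_2>0$. Almost surely, $z_t$ is bounded and converges to $z_c^*$.*

*Proof.* Fix a path on which the averages in Lemma 1 converge. On it, the averages of $\xi_k$ tend to zero.

*Step 1: weighted sums.* If the averages of a sequence $v_k$ tend to $\bar v$, then

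$$\sum_{k=n+1}^j\alpha_{k-1}v_k=B_1\log(j/n)\,\bar v+o(1)\quad\text{uniformly for }n\le j\le2n.\tag{3}$$

This follows by summation by parts, since the centered partial sums are $o(n)$ and the weights are monotone and $O(1/n)$.

*Step 2: late blocks contract.* Choose $\vartheta\in(1,2)$ so that $\tau=B_1\log\vartheta$ satisfies $2\tau\ell^2<a$. Put $n'=\lceil\vartheta n\rceil$, and let $\Pi_j$ be the product of the matrices in (2) over the times $n+1,\dots,j$. By (3),

$$T_n:=\sum_{k=n+1}^{n'}\alpha_{k-1}|G_c(Y_k)|\to\tau\ell.$$

Lemma 2, (1), and (3) give $\limsup_n|\Pi_{n'}|\le\exp(-a\tau+2\tau^2\ell^2)<1$.

*Step 3: the noise vanishes.* By (3), $\Xi_j=\sum_{k=n+1}^j\alpha_{k-1}\xi_k$ is $o(1)$ uniformly for $n\le j\le n'$. The sequence $e_j-\Xi_j$ obeys (2) with the last term replaced by $-\alpha_{j-1}G_c(Y_j)\Xi_{j-1}$. Every partial product in the block has norm at most $e^{T_n}$, so

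$$|e_j-\Pi_je_n|\le(1+T_ne^{T_n})\max_{n\le k\le n'}|\Xi_k|=o(1).$$

Thus $|e_{n'}|\le\chi|e_n|+o(1)$ for some $\chi<1$ and all large $n$, and $|e_j|\le O(1)|e_n|+o(1)$ within the block. Iterating $n\mapsto n'$ gives $e_t\to0$. ∎

If the original features are rank deficient, every increment of $\theta_t$ lies in the row space of $\Phi$. The theorem then applies in coordinates on that space. The orthogonal component is constant and does not affect predictions.

### 3.3 Constant Stepsizes

**Assumption 3 (Drift).** The driver is irreducible and aperiodic. For some $V\ge e$, $W=\log V$, $b_0,B_0>0$, $\delta\in(1/2,1]$, and small set $C_0$,

$$PV\le e^{-b_0W^\delta}V\ \text{ off }C_0,\qquad PV\le B_0\ \text{ on }C_0.$$

The sublevel sets of $W$ are small.

**Assumption 4 (Growth).** The entries of $G_c(y)$ are at most $C_G(c)W(y)^{\beta_G}$ in absolute value, where $\beta_G<\min\{2\delta-1,\delta/(1+\epsilon)\}$ for some $\epsilon\in(0,1)$.

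**Assumption 5 (Residual).** $\mathbb E_\zeta[V(Y_0)^{1/2}\|\xi_0\|_2^p]<\infty$ for the order $p$ under consideration.

Let $w=\inf_{y\notin C_0}W(y)^\delta\in[1,\infty]$, and set

$$U=W^{\delta/(1+\epsilon)},\qquad b=\min\{1,b_0w^{\epsilon/(1+\epsilon)}\},\qquad L=\sqrt\kappa\,d\,C_G(c),\qquad K=a+L.$$

Assumptions 3 and 4 give

$$1\le U\le W,\qquad a+|G_c|\le KU,\qquad PV\le e^{-bU}V\ \text{ off }C_0.\tag{4}$$

They also give $PV\le\lambda_0V+B_0\mathbf 1_{C_0}$ with $\lambda_0=e^{-b_0w}<1$. Since $V\ge e$, the set $C_0$ is nonempty and $B_0\ge e$. Put $M=\log\{B_0/(1-\lambda_0)\}\ge1$. Iteration yields

$$\mathbb E_yV(Y_k)\le e^M\qquad(y\in C_0,\ k\ge1).\tag{5}$$

We use the geometric ergodic theorem in the following form (Meyn and Tweedie, 2009, Theorem 15.0.1). Suppose an irreducible aperiodic kernel satisfies $Pv\le\lambda v+B\mathbf 1_C$, with $1\le v<\infty$, $\lambda<1$, $B<\infty$, and $C$ small. Then it has an invariant law $\zeta$, and there are $C_E<\infty$ and $\varrho\in(0,1)$ such that $|P^j\varphi-\zeta(\varphi)|\le C_E\varrho^jv$ whenever $|\varphi|\le v$ and $j\ge0$.

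**Lemma 4 (Block length).** *Let Assumptions 1–4 hold, and put $D_n=\sum_{k=1}^n\{G_c(Y_k)-\bar G_c\}$. Every sufficiently large integer $h$ satisfies*

$$\sup_{y\in C_0}\mathbb E_y|D_h|+\frac{KM}b\le\frac{ah}4.\tag{6}$$

*Proof.* By Jensen's inequality, the ergodic theorem applies with $v=V^{1/2}\ge W$. Let $\varphi$ be an entry of $(G_c-\bar G_c)/(K+|\bar G_c|)$ in a $Q$-orthonormal basis. Then $|\varphi|\le v$, and $\zeta(\varphi)=0$ by Lemma 1. For $y\in C_0$ and $k\ge1$,

$$|\mathbb E_y[\varphi(Y_k)\varphi(Y_{k+j})]|\le C_E\varrho^j\,\mathbb E_yV(Y_k)\le C_E\varrho^je^M.$$

Summing over times and entries gives $\mathbb E_y|D_h|^2\le\sigma^2h$, where

$$\sigma^2=\frac{2d^2(K+|\bar G_c|)^2C_Ee^M}{1-\varrho}.$$

Hence any $h\ge\max\{(8\sigma/a)^2,\;8KM/(ab)\}$ satisfies (6). ∎

Fix any $h$ satisfying (6), and define

$$\alpha_*=\frac{a}{300K^2M^2h}.\tag{7}$$

For a constant stepsize $\alpha$, let $\Phi_R(t,s)=\{I-\alpha G_c(Y_t)\}\cdots\{I-\alpha G_c(Y_s)\}$, with $\Phi_R(t,t+1)=I$.

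**Theorem 5 (Constant-stepsize RETD).** *Let Assumptions 1–4 hold, let $p\ge1$, and let $0<\alpha\le\alpha_*/p$. For every $y$ and $n$,*

$$\bigl(\mathbb E_y\|\Phi_R(n,1)\|_2^p\bigr)^{1/p}\le\sqrt\kappa\,e^{1/b}\,e^{-a\alpha n/2}\,V(y)^{1/(2p)}.\tag{8}$$

*Moreover,*

$$\lambda_R:=\limsup_{n\to\infty}\frac1n\log\|\Phi_R(n,1)\|_2\le-\frac{a\alpha}2\quad\text{a.s.}\tag{9}$$

*Any two solutions of (2) driven by the same samples approach each other exponentially fast. If $\xi_t\equiv0$, then $z_t\to z_c^*$ exponentially fast almost surely. Under Assumption 5, on the two-sided stationary driver,*

$$e_t^\circ=\alpha\sum_{j\ge0}\Phi_R(t,t-j+1)\xi_{t-j}\tag{10}$$

*is the unique stationary solution of (2). It is causal and has a finite $p$th moment.*

*Proof.* Put

$$N_k=e^{a\alpha/2}\{I-\alpha G_c(Y_k)\},\qquad \eta=p\alpha K/b.$$

Since $KM\ge a$, (6) and (7) imply $1/b\le h/4$ and $p\alpha KMh\le1/300$. In particular, $\eta\le1/2$.

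*Step 1: one step suffices off $C_0$.* Let $Y_0=y$. By (4),

$$|N_0|^p\le e^{p\alpha KU(y)}=e^{\eta bU(y)}\le V(y)^\eta.\tag{11}$$

Jensen's inequality gives $P(V^\eta)\le(PV)^\eta$. Therefore

$$\mathbb E_y\bigl[|N_0|^pV(Y_1)^\eta\bigr]\le\begin{cases}V(y)^\eta,&y\notin C_0,\\ B_0^\eta V(y)^\eta,&y\in C_0.\end{cases}\tag{12}$$

*Step 2: one block suffices on $C_0$.* Let $y\in C_0$, and define

$$Z=p\alpha\Bigl\{\frac{ah}2-m\Bigl(\sum_{k=1}^hG_c(Y_k)\Bigr)+\frac KbW(Y_{h+1})\Bigr\},\qquad J=p\alpha K\Bigl\{\sum_{k=1}^hW(Y_k)+\frac{W(Y_{h+1})}b\Bigr\}.$$

By (4), both $|Z|$ and $p\alpha\sum_{k=1}^h|G_c(Y_k)|$ are at most $J$. Apply Lemma 2, using $p\ge1$, and then the inequality $e^u\le1+u+u^2e^{|u|}/2$:

$$|N_h\cdots N_1|^pV(Y_{h+1})^\eta\le e^{Z+2\min(J,J^2)}\le1+Z+7J^2e^{3J}.\tag{13}$$

The first-order term has negative mean. Indeed, (1), (5), and (6) give

$$\mathbb E_yZ\le p\alpha\Bigl\{-\frac{ah}2+\mathbb E_y|D_h|+\frac{KM}b\Bigr\}\le-\frac{p\alpha ah}4.$$

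For the remainder, write $J=\tau\Lambda$, where

$$\tau=p\alpha KM(h+1/b)\le\tfrac54p\alpha KMh\le\tfrac16.$$

Then $M\Lambda$ is a convex combination of $W(Y_1),\dots,W(Y_{h+1})$. Jensen's inequality and (5) give $\mathbb E_ye^\Lambda\le(\mathbb E_ye^{M\Lambda})^{1/M}\le e$. Since $\Lambda^2\le16e^{-2}e^{\Lambda/2}$,

$$7\,\mathbb E_y[J^2e^{3J}]\le42\tau^2\le66(p\alpha KMh)^2\le\frac{p\alpha ah}4,$$

where the last inequality uses (7). Thus (13) has expectation at most one. Multiplying by (11) gives

$$\mathbb E_y\bigl[|N_h\cdots N_0|^pV(Y_{h+1})^\eta\bigr]\le V(y)^\eta\qquad(y\in C_0).\tag{14}$$

*Step 3: induction joins the two cases.* Let $u_n(y)=\mathbb E_y|N_{n-1}\cdots N_0|^p$, with $u_0=1$. The Markov property gives

$$u_n(y)\le\mathbb E_y\bigl[|N_{j-1}\cdots N_0|^p\,u_{n-j}(Y_j)\bigr]\qquad(1\le j\le n).$$

We claim that $u_n\le B_0^{\eta h}V^\eta$ for all $n$. For $n\le h$, apply (12) $n$ times. For $n>h$, use strong induction: take $j=1$ and (12) if $y\notin C_0$, and take $j=h+1$ and (14) if $y\in C_0$. This proves the claim, and hence

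$$e^{pa\alpha n/2}\,\mathbb E_y|\Phi_R(n,1)|^p=Pu_n(y)\le B_0^{\eta(h+1)}V(y)^\eta.$$

Finally, $\eta(h+1)\log B_0\le2p\alpha KMh/b\le1/b$ and $\eta\le1/2$. Changing norms proves (8).

*Step 4: pathwise consequences.* For each $r<a/2$, the sum $\sum_ne^{r\alpha n}\|\Phi_R(n,1)\|_2$ has finite expectation by (8), so it is finite almost surely. This proves (9). Two solutions of (2) satisfy

$$e_t-\tilde e_t=\Phi_R(t,s+1)(e_s-\tilde e_s),\tag{15}$$

so (9) gives exponential forgetting. When $\xi_t\equiv0$, take $\tilde e_t\equiv0$.

*Step 5: the stationary solution.* Conditioning on $Y_{t-j}$ and applying (8) bounds the $L^p$ norm of $\Phi_R(t,t-j+1)\xi_{t-j}$ by

$$\sqrt\kappa\,e^{1/b}e^{-a\alpha j/2}\bigl(\mathbb E_\zeta[V(Y_0)^{1/2}\|\xi_0\|_2^p]\bigr)^{1/p}.$$

Hence (10) converges in $L^p$ and almost surely. It is stationary and causal, and separating its first term shows that it solves (2).

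For two stationary solutions, let $s\to-\infty$ in (15). The matrix tends to zero in probability by (9) and stationarity, while the vectors $e_s-\tilde e_s$ are tight. Thus $e_t=\tilde e_t$ almost surely. ∎

The proof uses the exponents only through (4). Taking $U=W^\delta$ and $b=\min\{1,b_0\}$ therefore covers every $\delta\in(0,1]$ and $\beta_G\le\delta$. Steps 1–3 also apply to any matrix function with this growth whose negative mean is Hurwitz.

In that generality, the order $1/p$ is optimal. For independent scalars $G$ uniform on $\{-1,3\}$, we have $\mathbb E|1-\alpha G|^p\ge(1+p\alpha)/2>1$ whenever $p\alpha>1$.

### 3.4 Comparison with the Imported Threshold

Chen et al. state their theorem with rate $a/4$, for stepsizes below a minimum of three numbers. One of these is the sufficient constant $\alpha_{\infty,p}$ of Durmus et al., so it is enough to compare with that constant. It is built from a block length $h_D$, a remainder constant $C^{(1)}$, and a Rosenthal constant $C_p^{(2)}$. It is exponentially small in $h_D$, whereas (7) is inversely proportional to $h$.

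**Proposition 6 (Comparison of thresholds).** *Let Assumptions 1–4 hold, let $h$ be the least integer satisfying (6), and put $\widetilde M=M+\sup_{r>0}(b_0r^\delta-r)$. Suppose that*

1. *$\mathbb E_y|D_n|\le C_p^{(2)}\sqrt n\,W(y)$ for all $y$ and $n$;*
2. *$2^{h_D+1}pC^{(1)}\alpha_{\infty,p}^{1+\epsilon}\le b_0$;*
3. *$h_D\ge(4C_p^{(2)}\widetilde M/a)^2$, $\;C^{(1)}\ge L^{1+\epsilon}/2$, and $C_p^{(2)}\ge2\sqrt p\,K$.*

*Then $\alpha_{\infty,p}\le\alpha_*/p$.*

*Proof.* Put $\nu=C_p^{(2)}\widetilde M/a$. Since $\widetilde M\ge\max\{M,b_0\}$, condition 3 shows that $1$, $M$, $b_0$, and $\sqrt pKM/a$ are all at most $\nu/2$. Also $a\le|\bar G_c|\le LM$, by (1), (5), and the ergodic theorem.

For $y\in C_0$, conditioning on $Y_1$ and using condition 1 gives $\mathbb E_y|D_n|\le2LM+C_p^{(2)}M\sqrt n$. At length $n$, the left side of (6) is therefore at most $a\nu\{\sqrt n+3/(2b)\}$. This is at most $an/4$ when $n\ge36\nu^2/b$. Hence $h\le37\nu^2/b$, and

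$$\frac{\alpha_*}p\ge\frac b{2775\,a\nu^4}\ge\frac b{1400\,L\nu^5}.$$

Next, $b_0\le e^{\nu/2}b^{1+\epsilon}$. This is clear if $b=1$. Otherwise,

$$b^{1+\epsilon}=b_0(b_0w)^\epsilon\ge b_0(1-\lambda_0)\ge b_0e^{-M}.$$

Conditions 2 and 3 now give $(L\alpha_{\infty,p}/b)^{1+\epsilon}\le e^{\nu/2}2^{-16\nu^2}$. Since $\epsilon<1$ and $\nu\ge2$, it follows that $L\alpha_{\infty,p}/b\le2^{-7\nu^2}\le(1400\nu^5)^{-1}$. ∎

Conditions 1 and 2 come from Section 2.1 of Durmus et al. (2021). The first is the small-stepsize limit of their estimate for the linear part of a block, and the second is imposed there explicitly.

Condition 3 concerns the formulas in their appendix. Its first inequality is what their bound on the factor $T_2$ requires in order to leave the rate $a/4$. All three inequalities agree with our recollection of those formulas, but we have not checked them against the printed appendix. The inclusion of the original numerical stepsize range in ours is therefore established subject to condition 3.

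## 4 Related Work

We group earlier arguments by the setting they treat. Table 1 lists those closest to Theorem 5.

| Work | Setting | Main tools |
|---|---|---|
| Zeng et al. (2026) | Bounded matrices, uniform ergodicity | Blocks that contract from every state |
| Durmus et al. (2021) | Unbounded matrices, multiplicative drift | Equal blocks, Rosenthal inequality, product inequality, supermartingales |
| Borkar et al. (2021) | Nonlinear updates, multiplicative drift, vanishing stepsizes | Poisson equation, ODE approximation, joint Lyapunov function |
| Theorem 5 | Unbounded matrices, multiplicative drift | Variance bound, two-case induction |

*Table 1: Moment-stability arguments under Markovian noise.*

*Random Products.* Theorems 3 and 5 are due to Chen et al. (2026), apart from the constants in the latter. The completion of the square in Section 2.2 is theirs. Steps 4 and 5 follow their argument and the classical treatment of affine recursions (Brandt, 1986).

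The closest earlier proof of (8) is that of Durmus et al. (2021), which also allows nonincreasing stepsizes. From it we keep the $Q$-norm and the expansion of a block to first order. Powers of $V$ proportional to the stepsize also occur in its supermartingale bounds. Earlier results include Guo and Ljung (1995) under mixing conditions and Priouret and Veretennikov (1998) for symmetric nonnegative matrices. That the admissible stepsize must shrink with the moment order is known; see Durmus et al. (2022).

*Drift Criteria.* Letting the number of steps in a drift inequality depend on the state goes back to Malyshev and Menshikov (1979) and Meyn and Tweedie (1994). Borkar et al. (2021) weight the iterate by a Lyapunov function of the noise. Our contribution is to use a state-dependent horizon with the weight $V^\eta$, so that averaging is needed only from $C_0$ and only in $L^1$.

*Diminishing Stepsizes.* Chen et al. derive Theorem 3 from Yu (2015) and the ODE theorem of Liu et al. (2025). The forgetting of the initial trace and the averages in Lemma 1 are special cases of Yu's results. Pathwise convergence of linear recursions from time averages is also classical (Walk and Zsidó, 1989; Kouritzin, 1996), and Section 3.2 is a short instance of that approach.

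## 5 Conclusion and Future Work

Constant-stepsize stability of RETD reduces to two inequalities: (12) outside the small set and (14) inside it. The first is Jensen's inequality, and the second is a first-order expansion whose mean is negative.

The heavy-tailed two-state and Baird examples of Chen et al. are treated there by separate certificates, which we have not revisited. A simple general criterion for a negative exponent at the specific stepsizes of those examples would be a natural next step.
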